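# What Is an Unpaired Observational Study Worth to a Trial? The Minimax Risk of Embedding Alignment for Every Observational Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can try to borrow from an observational study (OS) that records different covariates by mapping both sources into a common embedding. Existing risk guarantees for this strategy are upper bounds with an unresolved alignment term, so they do not say when it beats using the trial alone. We determine the minimax risk for the conditional average treatment effect separately for each OS. The OS effect may be any bounded measurable function, and the trial encoder is an unknown Hölder map. Up to one logarithmic factor, the risk is the maximum of an explicit multiscale *oscillation profile*, which can be estimated from the OS before the trial is run. A polynomial-time tree estimator attains this risk without any alignment loss, while the lower bound holds even if the embedding distributions match exactly given the shared covariates. Noisy proxies of the embedding remove precisely the coarse scales of the profile.

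For Lipschitz encoders we obtain an impossibility theorem for each fixed OS. If its effect is Lipschitz in the shared covariates and depends on the embedding at all, then dyadic CART on the $n$ trial units alone is within a factor $O(\log^2 n)$ of the best method with unlimited OS data. Without that Lipschitz condition on the effect, alignment can converge polynomially where shared-covariate and imputation-based borrowing are not uniformly consistent.

## 1 Introduction

Treatment decisions for individual patients call for the conditional average treatment effect (CATE),
$$\tau(x)=\mathbb E[Y(1)-Y(-1)\mid X=x].$$
A randomized trial identifies this function but seldom has enough patients to estimate it well. An observational study has the patients but usually records other variables. In the formulation of Pal et al. (2026), the sources share a block $Z$, only the trial records $U$, and only the OS records $V$. No unit has both $U$ and $V$.

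Asiaee and Pal (2026a) proposed to bridge this *covariate mismatch* by alignment. Their method, CALM, embeds the OS covariates and fits outcome models on the embedding. It then trains a trial encoder into the same space, with a penalty that pulls the two sources together.

**The open question.** That work aims to tell when alignment pays, but its risk bound cannot settle the matter. The bound contains an unobservable alignment error that is not shown to decrease with either sample size, and it is compared only with other upper bounds. The experiments also leave the question open. In the linear settings, linear CALM essentially ties with a trial-only estimator. In the nonlinear settings neural CALM wins, but the authors suggest that the gain comes from modelling nonlinearity rather than from $V$.

**Worst-case rates do not answer it.** An investigator holds one particular OS. The relevant benchmark is the smallest risk achievable *given that OS*, when the correspondence between the two sets of covariates is unknown. A rate over a smoothness class of outcome models describes only the least favorable OS in the class.

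**Our contribution: a risk formula for each OS.** We compute this benchmark with no regularity assumption on the OS effect.

1. **Matching bounds.** The minimax risk is the maximum of an explicit profile, up to a factor $\log n$ (Theorem 1). Exact distribution matching improves it by at most that factor.
2. **An optimal estimator.** Tree ALignment and Calibration (TALC) attains the bound by dynamic programming. Its guarantee allows a finite, confounded OS (Theorem 2).
3. **The value of proxies.** Shared noisy measurements of the embedding truncate the profile at an explicit scale (Theorem 3).
4. **When borrowing fails and when it is needed.** For Lipschitz encoders, a trial-only tree is nearly optimal for every OS in a large class (Theorem 4). Outside that class, $V$ can be indispensable (Proposition 5).

**Relation to CALM.** Our lower bounds hold in a case favorable to CALM: the OS is infinite, the treatment effect transports, and a perfectly aligned encoder exists. The difficulty they measure is that of finding this encoder.

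## 2 Related Work

Calibrated borrowing for trial CATEs was developed by Asiaee et al. (2025). Pal et al. (2026) adapted it to mismatch by imputation (MR-OSCAR) and by restriction to the shared covariates (SR-OSCAR). Asiaee and Pal (2026b) give a Bayesian version of CALM and bound the information it borrows when the encoders are fixed. Other methods for heterogeneous feature spaces use shared and private networks (Bica and van der Schaar, 2022), imputation in linear outcome models (Chang et al., 2024; Zheng et al., 2026), or paired features (Kwon and Ham, 2026). Minimax theory for CATEs (Kennedy et al., 2024; Liu and Neykov, 2026) and for nonparametric transfer (Reeve et al., 2021; Cai and Pu, 2024) concerns function classes on a common covariate space. Reeve et al. also calibrate with trees, but they transform the values of the source regression rather than its arguments.

Our model is a composition with a known outer function. Worst-case rates for compositions are due to Juditsky et al. (2009) and Schmidt-Hieber (2020), and one of our examples recovers the usual exponent. Arias-Castro and Zheng (2020) study a known template under an unknown shift.

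Measure-preserving maps are a classical obstacle to identifying representations (Hyvärinen and Pajunen, 1999), and Buchholz et al. (2022) build them from divergence-free flows. Identification can be restored by auxiliary variables (Shrestha and Fu, 2024) or by a shared metric (Syrota et al., 2026). We localize such flows to obtain finite-sample lower bounds when outcomes are also observed.

Our estimator combines complexity regularization (Barron, 1991), dyadic CART (Donoho, 1997; Binev et al., 2005) and tree coding (Cohen et al., 2001). Le Pennec and Mallat (2005) fit warps on dyadic cells for image coding. Theorem 4 is in the spirit of Orlitsky and Suresh (2015) and Valiant and Valiant (2016), who compete with an oracle that knows a discrete distribution up to relabeling. To our knowledge, the profile and the resulting bounds for each OS are new.

## 3 Problem Setup and Background

### 3.1 Notation and Data Structure

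We take covariates on the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ to remove boundary effects. We write $|\cdot|$ for the sup norm and the distance it induces. A dyadic cube of *level* $j$ has side $r_j=2^{-j}$.

The trial has $n\ge2$ independent units $(X_i,A_i,Y_i)$, with $A\in\{-1,1\}$ and $X=(Z,U)\in\mathbb T^{p}$. Here $p=p_z+p_u$, $p_z\ge0$ and $p_u\ge2$. The norm $\|\cdot\|$ is that of $L^2(P_X)$, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm.

As in CALM, the OS has a frozen embedding $H=\phi^o(Z,V)\in\mathbb T^d$, with $1\le d\le p_u$. The choice $H=V$ is allowed. The common representation is $(Z,H)$. Let $\mu_a^o(z,h)$ be the OS mean of $Y$ given $(Z,H,A)=(z,h,a)$. The *OS effect* is
$$f(z,h)=\mu_1^o(z,h)-\mu_{-1}^o(z,h).$$

Fix $\alpha\ge1$ and put $\ell=\lceil\alpha\rceil-1$. A map on a torus is *$(\alpha,L)$-Hölder* if its lift to Euclidean space is $L$-Lipschitz, its derivatives of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. For $\alpha=1$ this means $L$-Lipschitz. We set
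$$b_j=r_j^{\alpha},\qquad J=\lceil(\log_2n)/p\rceil,$$
so that $nr_J^p\le1<nr_{J-1}^p$.

### 3.2 Pseudo-Outcomes

Let $\pi_a(x)$ be the trial propensity and $m$ any fixed augmentation function with values in $[0,1]$. We use the pseudo-outcome of Asiaee et al. (2025),
$$\psi=\frac{A\{Y-m(X)\}}{\pi_A(X)}.$$
Randomization gives $\mathbb E[\psi\mid X]=\tau(X)$. All our bounds hold for every such $m$.

## 4 TALC: Alignment by Trial Outcomes

### 4.1 Core Idea: The Cost of One Cell

On a trial cell of side $r$, a Hölder encoder equals a polynomial up to a displacement of order $r^\alpha$. Consider the squared change in $f$ caused by such a displacement, integrated over the cell. If it exceeds $1/n$, trial outcomes can detect the displacement, and it is worth paying $1/n$ to split the cell. Otherwise the displacement is undetectable and must be accepted as error. Each cell therefore costs the smaller of $1/n$ and the local oscillation of $f$.

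### 4.2 Assumptions

**Assumption 1 (Trial).** Treatment is randomized with known propensities $\pi_a\ge\rho>0$, and $Y=Y(A)\in[0,1]$. The density of $X$ lies in $[1/B,B]$.

**Assumption 2 (OS).** The OS density $\nu$ of $(Z,H)$ lies in $[1/B,B]$, and $(z,h)\mapsto\nu(h\mid z)$ is $(\alpha,B)$-Hölder. The effect $f$ is Borel, with $|f|\le1/2$.

For an encoder $\phi:\mathbb T^p\to\mathbb T^d$, write $\Gamma(x)=(z,\phi(x))$. Call $\phi$ *admissible* if it is $(\alpha,L)$-Hölder and $\Gamma(X)$ has density at most $B$.

**Assumption 3 (Latent alignment).** $\tau=f\circ\Gamma$ for some unknown admissible $\phi$.

Let $\mathcal P$ be the set of trial laws satisfying Assumptions 1 and 3. Let $\mathcal P^{=}$ be the subset for which $\Gamma(X)$ has density exactly $\nu$. In $\mathcal P^=$ the sources have the same law of $Z$ and the same conditional law of the embedding. Define
$$\mathcal R_n=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\|\hat\tau-\tau\|^2,\qquad \mathcal R_n^{=}=\inf_{\hat\tau}\sup_{\mathcal P^{=}}\mathbb E\|\hat\tau-\tau\|^2 .$$
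The OS is fixed in both quantities, and the estimator knows its entire law.

Throughout, $L$ exceeds a constant $L_0(\alpha,p,B)$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\alpha,p,B,L,\rho$. In particular, they do not depend on $f$ or $n$.

### 4.3 The TALC Algorithm

**Stage 1: OS model.** Fit any estimate $\hat f$ on the OS and clip it to $[-1/2,1/2]$. Form the averages
$$\hat f_j(z,h)=\operatorname*{avg}_{|t|\le b_j}\hat f(z,h+t),\qquad 0\le j\le J,$$
where $t$ is uniform on $[-b_j,b_j]^d$.

**Stage 2: Candidate alignments.** A *label* for a level-$j$ cube $Q\subset\mathbb T^p$ with center $x_Q$ is a polynomial
$$q_Q(x)=\sum_{k_1+\dots+k_p\le\ell}c_k\Big(\frac{x-x_Q}{r_j}\Big)^k,\qquad c_k\in b_j\mathbb Z^d .$$
By Taylor's theorem and rounding, every lift of an admissible encoder is within $K_0b_j$ of some label on $Q$, for a constant $K_0$.

A *candidate* is a dyadic tree $\mathcal T$ of depth at most $J$ with a label at each node, subject to two rules. The root label is bounded by $1+L+K_0$. On each child of a level-$j$ node, the child's label is within $2K_0b_j$ of its parent's. By equivalence of norms on polynomials, these rules leave at most a constant number $M$ of choices at each node. On a leaf $Q$ of level $j$, the candidate predicts
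$$\tau_{\mathcal T}(x)=\hat f_j(z,q_Q(x)).$$

**Stage 3: Selection and calibration.** Let $\mathcal C$ be a finite set of corrections bounded by $1$ and containing $0$. With $|\mathcal T|$ the number of nodes and $\kappa=32\rho^{-2}\log(4M)$, minimize
$$\sum_{i=1}^n\{\psi_i-\tau_{\mathcal T}(X_i)-\delta(X_i)\}^2+\kappa|\mathcal T|$$
over candidates $\mathcal T$ and $\delta\in\mathcal C$. Return $\hat\tau_{\rm TALC}=\tau_{\hat{\mathcal T}}+\hat\delta$.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 The Minimax Risk for Every OS

Define the local oscillation of $f$ in the embedding direction by
$$D_bf(z,h)=\operatorname*{avg}_{|t|\le b}|f(z,h+t)-f(z,h)|^2 .$$
The **oscillation profile** is
$$S_j=S_j(f)=\sum_{E}\min\Big\{\frac{r_j^{\,d-p_u}}{n},\ \int_ED_{b_j}f\Big\},\tag{1}$$
where $E$ ranges over the level-$j$ cubes of $\mathbb T^{p_z+d}$. The factor $r_j^{d-p_u}$ is the number of trial cells per embedding cell.

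**Theorem 1 (Minimax risk).** *For every OS satisfying Assumption 2 and every $n\ge2$,*
$$\max_{0\le j\le J}S_j\ \lesssim\ \mathcal R_n^{=}\ \le\ \mathcal R_n\ \lesssim\ \sum_{j=0}^JS_j\ \lesssim\ \log n\cdot\max_{0\le j\le J}S_j .$$

**Interpretation.** If the profile decays geometrically on both sides of its peak, the theorem determines the risk up to constants. In all cases $\mathcal R_n\lesssim\mathcal R_n^=\log n$. So knowing that the distributions match exactly is worth at most a logarithm, whichever alignment loss exploits it. The population versions of CALM's MMD, adversarial, contrastive and conditional-mean losses depend on the encoder only through the law of $\Gamma(X)$. They take the same value at every encoder in our lower bound.

The upper bound is a special case of a result that does not need Assumption 3.

**Theorem 2 (Risk bound for TALC).** *Suppose Assumption 1 holds. For every Borel $f$ with $|f|\le1/2$ and every admissible $\phi$, conditionally on the OS sample,*
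$$\mathbb E\|\hat\tau_{\rm TALC}-\tau\|^2\lesssim\underbrace{\sum_{j=0}^JS_j(f)}_{\text{alignment}}+\underbrace{\|\hat f-f\|_2^2}_{\text{OS}}+\underbrace{\min_{\delta\in\mathcal C}\|\tau-f\circ\Gamma-\delta\|^2}_{\text{uncorrected shift}}+\underbrace{\frac{\log(e|\mathcal C|)}{n}}_{\text{calibration}} .$$

The profile replaces the term $(L_\mu+L_\delta)^2r_\phi^2$ in the bound of Asiaee and Pal (2026a), and the outcome model need not be Lipschitz. Confounding and insufficiency of the embedding enter through the third term.

### 5.2 The Value of Shared Proxies

Since the encoder may depend on $Z$, it can rearrange the embedding separately at each value of $Z$. Shared variables known not to enter the encoder can be more informative. Suppose that both sources also record a proxy
$$W=\gamma(Z,H)+\sigma\xi,$$
with $H=\phi(X)$ in the trial. Here $\xi$ is a standard Gaussian vector independent of everything else. The Borel map $\gamma$ is known, and the Euclidean distance between $\gamma(z,h)$ and $\gamma(z,h')$ lies between $|h-h'|/B$ and $B|h-h'|$.

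Let $\mathcal R_{n,\sigma}$ and $\mathcal R^=_{n,\sigma}$ be the minimax risks in this experiment. The prediction for a new unit may also use that unit's proxy. Let $j_\sigma$ be the least $j\ge0$ with $nr_j^{2\alpha+p}\le\sigma^2$, and put
$$\Lambda_\sigma=\max_{j_\sigma\le j\le J}S_j .$$
The case without proxies is $\sigma=\infty$, $j_\sigma=0$.

**Theorem 3 (Proxies remove the coarse scales).** *For every OS satisfying Assumption 2 and every $\sigma\ge n^{-\alpha/p}$,*
$$\Lambda_\sigma\lesssim\mathcal R^=_{n,\sigma}\le\mathcal R_{n,\sigma}\lesssim(\log n)^{1+2\alpha/p}\,(\Lambda_\sigma+1/n),$$
*with constants independent of $\sigma$.*

So proxies can improve the rate only when the profile peaks at a scale coarser than $(\sigma^2/n)^{1/(2\alpha+p)}$.

### 5.3 Comparison with Trial-Only and Imputation-Based Estimation

For a function $f_0(z)$ with $|f_0|\le1/2$, let $\hat\tau_{\rm CART}$ be $f_0$ plus a dyadic CART fit to $\psi-f_0(Z)$. The fit uses trees of depth at most $J$, leaf values in $[-1,1]\cap n^{-1}\mathbb Z$, and the penalty $32\rho^{-2}|\mathcal T|\log(8n+4)$ on the residual sum of squares.

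**Theorem 4 (No rate gain with Lipschitz encoders).** *Let $\alpha=1$. Fix $\sigma\in(0,\infty]$ and an OS satisfying Assumption 2. Suppose that $f-f_0$ is Lipschitz in $z$, uniformly in $h$, and that $f$ is not almost everywhere a function of $z$ alone. Then there is $C_*$, which may depend on $f,f_0,\nu,\sigma$, such that for all large $n$*
$$\sup_{\mathcal P}\mathbb E\|\hat\tau_{\rm CART}-\tau\|^2\le C_*(\log n)^2\,\mathcal R^=_{n,\sigma}.$$

With $f_0=0$, the estimator on the left never sees the OS. The benchmark on the right has infinite OS data, exact distribution matching and proxies. The dependence of $f$ on $h$ is arbitrary, so thresholds and rough subgroup boundaries are covered. For general $f_0$, it suffices to borrow one function of the shared covariates.

The Lipschitz condition on $f-f_0$ excludes rough interactions between shared and private covariates. Such interactions can make $V$ essential.

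**Proposition 5 (Separation).** *Let $p_z\ge1$, let $H=V$, and let $(Z,H)$ be uniform. Suppose that OS treatment is a fair coin and $Y$ is Bernoulli with mean $(1+Af)/2$, where*
$$f(z,h)=\tfrac12\,\varepsilon(z)\sin(2\pi h_1)$$
*and $\varepsilon$ is any Borel function with values $\pm1$.*

*(a) $\mathcal R_n\lesssim n^{-2\alpha/(2\alpha+p)}$, uniformly in $\varepsilon$.*

*(b) Suppose an estimator uses the OS only through the law of $(Z,A,Y)$, the law of $(Z,V)$, and the arm means at the imputed value $V=0$. Then for every $n$ its worst-case risk over $\varepsilon$ and $\mathcal P^=$ is at least $1/8$.*

Every constant is an equally good imputation here, so the choice $0$ is only a normalization. Part (b) covers SR-OSCAR and single-imputation MR-OSCAR with exact OS fits.

### 5.4 Negative-Transfer Protection

The following consequence of holdout selection is standard.

**Proposition 6 (Safe selection).** *Suppose Assumption 1 holds. Fit TALC and any trial-only estimator bounded by $1$ on half of the trial. Select between them by pseudo-outcome squared error on the other half. The resulting risk is at most twice the smaller of their risks plus $O(1/n)$, whatever the OS.*

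### 5.5 Specialization to Explicit Effects

**Corollary 7.** *In each row below, both $\mathcal R_n$ and $\mathcal R_n^=$ have the stated order. Constants in the last row also depend on $\beta$.*

| OS effect $f$ | Order of $S_j$ | Order of the risk |
|---|---|---|
| $a\sin(2\pi h_1)$, $n^{-1/2}\le a\le\frac12$ | $\min\{r_j^{-p}/n,\ a^2r_j^{2\alpha}\}$ | $a^{2p/(2\alpha+p)}n^{-2\alpha/(2\alpha+p)}$ |
| $\frac12\mathbf 1\{0\le h_1<\frac12\}$ | $\min\{r_j^{1-p}/n,\ r_j^{\alpha}\}$ | $n^{-\alpha/(\alpha+p-1)}$ |
| $\frac{1-2^{-\beta}}2\sum_{k\ge0}2^{-k\beta}\sin(2\pi2^kh_1)$, $0<\beta<1$ | $\min\{r_j^{-p}/n,\ r_j^{2\alpha\beta}\}$ | $n^{-2\alpha\beta/(2\alpha\beta+p)}$ |

In the first row, a proxy with $n^{-\alpha/p}\le\sigma\le1/a$ multiplies the maximum of the profile by a factor of order $(a\sigma)^{4\alpha/(2\alpha+p)}$. Proxies are therefore most useful there when heterogeneity is weak.

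## 6 Practical Implementation

**Computing TALC.** Fix $\delta\in\mathcal C$. Let $\operatorname{RSS}(Q,q)$ be the residual sum of squares on $Q$ when $Q$ is a leaf with label $q$. The optimal cost of the subtree at $(Q,q)$ satisfies
$$\operatorname{cost}(Q,q)=\kappa+\min\Big\{\operatorname{RSS}(Q,q),\ \sum_{Q'\text{ child of }Q}\min_{q'}\operatorname{cost}(Q',q')\Big\}.$$
Here $q'$ ranges over the at most $M$ permitted labels, and no split is allowed at level $J$. There are at most $\sum_{j\le J}(2^pM)^{j+1}=n^{O(1)}$ states. The global minimum is thus found with $|\mathcal C|\,n^{O(1)}$ operations and evaluations of the $\hat f_j$. The exponent grows with the dimension, and we report no experiments.

**Assessing an OS before the trial.** The profile is stable under estimation:
$$\big|S_j(\hat f)^{1/2}-S_j(f)^{1/2}\big|\le2\|\hat f-f\|_2 .\tag{2}$$
Given a postulated encoder smoothness and a planned trial size, the OS alone therefore estimates the order of the achievable risk.

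## 7 Conclusion

When the correspondence between two covariate sets is known only to be smooth, the best achievable CATE risk is governed by the oscillation profile of the OS effect. Trial outcomes suffice to attain it, distribution matching adds at most a logarithm, and proxies remove its coarse scales.

The results have limits. They concern fixed dimension, periodic covariates and at least two trial-only variables. They leave logarithmic gaps and do not measure constant-factor variance reductions, which matter in small trials. They do not rule out larger gains from parametric or isometric encoders, or from rough embedding densities. Finally, Assumption 3 transports only the effect. The remark in Section A.3 extends the lower bound to a transported prognostic function that is Lipschitz in $h$, but we do not characterize the value of a rough one.

## Appendix A: Proofs

### A.1 Three Lemmas

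The first lemma is a standard complexity-regularization bound.

**Lemma 8 (Penalized least squares).** *Let $(g_k)$ be a finite family of functions bounded by $1/\rho$, with lengths satisfying $\sum_ke^{-\operatorname{len}_k}\le1$. If $\hat k$ minimizes $\sum_i\{\psi_i-g_k(X_i)\}^2+32\rho^{-2}\operatorname{len}_k$, then*
$$\mathbb E\|g_{\hat k}-\tau\|^2\le2\min_k\{\|g_k-\tau\|^2+32\rho^{-2}\operatorname{len}_k/n\}.$$

*Proof.* Put $\lambda=\rho^2/32$, $e_k=\|g_k-\tau\|^2$ and $\zeta_k=(\psi-g_k)^2-(\psi-\tau)^2$. Then $\mathbb E\zeta_k=e_k$, $|\zeta_k|\le4/\rho^2$ and $\mathbb E\zeta_k^2\le16e_k/\rho^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\lambda\zeta_k}\le e^{-\lambda e_k/2}$. Writing $\bar\zeta_k$ for the sample mean,
$$\mathbb E\sum_k\exp\{n\lambda(e_k/2-\bar\zeta_k)-\operatorname{len}_k\}\le1 .$$
Keep only the term $\hat k$ and apply Jensen's inequality to get $\mathbb Ee_{\hat k}\le2\mathbb E[\bar\zeta_{\hat k}+\operatorname{len}_{\hat k}/(n\lambda)]$. Because $\hat k$ minimizes the bracket, we may replace it by any fixed $k$. ∎

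As $\rho\le1/2$, the lemma applies to all our predictors, which are bounded by $3/2$.

**Lemma 9 (Stability of the profile).**

*(a) Let $K$ be a positive integer. Suppose $\Gamma:\mathbb T^k\to\mathbb T^{p_z+d}$ is $K$-Lipschitz and pushes Lebesgue measure to a measure with density at most $K$. For every $\lambda>0$,*
$$\sum_Q\min\Big\{\lambda,\int_Q(D_{Kb_j}f)\circ\Gamma\Big\}\lesssim\sum_E\min\Big\{\lambda r_j^{p_z+d-k},\int_ED_{b_j}f\Big\}.$$
*Both sums are over level-$j$ cubes, and the constant may depend on $K$ and $k$.*

*(b) If $j\le j'$, then $S_j\lesssim4^{\alpha(j'-j)}S_{j'}$.*

*Proof.* Let $E^s$ denote the $s$-neighborhood of a set $E$. For a positive integer $N$, split a displacement $Nt$ into $N$ steps $t$. Cauchy–Schwarz and translation invariance give
$$\int_ED_{Nb}f\le N^2\int_{E^{Nb}}D_bf .\tag{3}$$

(a) Write $r=r_j$. Assign each $Q$ to the cube $E$ containing $\Gamma(x_Q)$, so that $\Gamma(Q)\subset E^{Kr}$. The preimage of $E^{Kr}$ has volume $\lesssim r^{p_z+d}$. Hence $\lesssim r^{p_z+d-k}$ cubes are assigned to $E$. By the density bound, (3) and $b_j\le r$, their integrals sum to $\lesssim\int_{E^{2Kr}}D_{b_j}f$. Their total contribution is therefore
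$$\lesssim\min\Big\{\lambda r^{p_z+d-k},\int_{E^{2Kr}}D_{b_j}f\Big\}.$$
Each $E^{2Kr}$ meets boundedly many level-$j$ cubes, and each cube meets boundedly many such neighborhoods. Subadditivity of $x\mapsto\min\{c,x\}$ finishes the proof.

(b) Take $N=\lceil b_j/b_{j'}\rceil$, so that $b_j\le Nb_{j'}\le2b_j$ and $D_{b_j}f\le2^dD_{Nb_{j'}}f$. By (3),
$$\int_ED_{b_j}f\le2^dN^2\int_{E^{2r_j}}D_{b_{j'}}f.$$
Each level-$j'$ cube lies in boundedly many of these neighborhoods, and the cap in (1) is nondecreasing in $j$. Apply subadditivity again. ∎

**Lemma 10 (Stopping forest).** *Let $\phi$ be admissible and $0\le j_0\le J$. There is a dyadic forest, rooted at all level-$j_0$ cubes and ending by level $J$, with the following properties. It has $\lesssim n\sum_{j=j_0}^JS_j$ split nodes, of which $\lesssim nS_{j_0}$ are roots. If each leaf of level $j$ has a label within $K_0b_j$ of $\phi$, then*
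$$\|\tau_{\mathcal T}-f\circ\Gamma\|^2\lesssim\sum_{j=j_0}^JS_j+\|\hat f-f\|_2^2 .$$

*Proof.* Take an integer $K\ge\max\{L,B^2,K_0+1\}$. Then $\Gamma$ satisfies the hypotheses of Lemma 9(a). For $Q$ of level $j$, put $w_Q=\int_Q(D_{Kb_j}f)\circ\Gamma$. That lemma gives
$$\sum_{Q\text{ of level }j}\min\{1/n,w_Q\}\lesssim S_j .\tag{4}$$
Starting at level $j_0$, split $Q$ whenever $w_Q>1/n$. This stops by level $J$, where $w_Q\le r_J^p\le1/n$. In (4), a split node contributes $1/n$ and a leaf contributes $w_Q$. This proves both counts, and also $\sum_{\text{leaves}}w_Q\lesssim\sum_{j=j_0}^JS_j$.

On a leaf, the box of radius $b_j$ around $q_Q(x)$ lies in the box of radius $Kb_j$ around $\phi(x)$. Let $\mathsf Mg(z,h)=\sup_{b>0}\operatorname{avg}_{|t|\le b}|g(z,h+t)|$. Jensen's inequality gives
$$|\tau_{\mathcal T}(x)-f(\Gamma(x))|^2\le2K^d(D_{Kb_j}f)(\Gamma(x))+2K^{2d}\{\mathsf M(\hat f-f)(\Gamma(x))\}^2 .$$
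Integrate against $P_X$. The first term contributes $\lesssim\sum_{\text{leaves}}w_Q$. For the second, use the density bound on $\Gamma(X)$ and the Hardy–Littlewood inequality $\|\mathsf Mg\|_2\lesssim\|g\|_2$, applied at each $z$. ∎

### A.2 Theorem 2 and the Upper Bound in Theorem 1

*Proof of Theorem 2.* A candidate is determined by listing, in preorder, each node's label and whether the node is split. So there are at most $(2M)^k$ candidates with $k$ nodes, and the lengths $|\mathcal T|\log(4M)+\log|\mathcal C|$ satisfy the condition of Lemma 8.

Take the tree of Lemma 10 with $j_0=0$. Fix a lift of $\phi$ whose value at $0$ lies in $[0,1)^d$. Give each node of level $j$ a label within $K_0b_j$ of this lift. The triangle inequality shows that both rules of Stage 2 hold. Each split adds $2^p$ nodes, so $|\mathcal T|\lesssim1+n\sum_jS_j$. Lemmas 8 and 10 give the claim. ∎

*Proof of the upper bound in Theorem 1.* If $\int D_1f\ge1/n$, then $S_0=1/n$, and Theorem 2 with $\hat f=f$ and $\mathcal C=\{0\}$ gives risk $\lesssim\sum_jS_j$. Otherwise use the estimator $\bar f(z)=\int f(z,h)\,dh$. By Jensen's inequality $|\bar f-f|^2\le D_1f$, so its risk is at most $B\int D_1f=BS_0$. Finally, $J+1\lesssim\log n$. ∎

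### A.3 The Lower Bounds in Theorems 1 and 3

We allow $\sigma=\infty$. The condition $\sigma\ge n^{-\alpha/p}$ implies $j_\sigma\le J$. Fix $j\ge\max\{j_\sigma,2\}$ and write $r=r_j$, $b=b_j$. Since $r^{2\alpha+p}\le\sigma^2/n\le\sigma^{2+p/\alpha}$,
$$nr^pb^2\le\sigma^2\qquad\text{and}\qquad b\le\sigma .\tag{5}$$
We show that $\mathcal R^=_{n,\sigma}\gtrsim S_j$. Any levels with $j_\sigma\le j<2$ then follow from Lemma 9(b).

*Step 1 (A perfectly matched encoder).* Let $G(z,h)=(z,G_1,\dots,G_d)$ be the transform of Rosenblatt (1952),
$$G_i(z,h)=\int_0^{h_i}\nu(s\mid z,h_1,\dots,h_{i-1})\,ds .$$
Adding $1$ to $h_i$ adds $1$ to $G_i$, and $G_i$ is periodic in its other arguments. So $G$ is a bijection of the torus. It sends $\nu$ to $\nu(z)\,dz\,dh$, where $\nu(z)$ is the marginal density of $Z$. The integrands are Hölder and bounded below, and $G$ is triangular. Hence both $G$ and $G^{-1}$ are $(\alpha,C)$-Hölder, with $C=C(\alpha,p,B)$.

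Put $\tilde f=f\circ G^{-1}$. The map $G$ fixes $z$ and is bi-Lipschitz. Changing variables in the average over $t$ gives $D_{b'}f\lesssim(D_{Kb'}\tilde f)\circ G$ for all $b'>0$ and a constant integer $K$. Lemma 9(a) with $k=p_z+d$ now gives $S_j(f)\lesssim S_j(\tilde f)$. The same argument applies to $G^{-1}$, so at every level
$$S_j(\tilde f)\asymp S_j(f).\tag{6}$$

Let $X$ have density $\nu(z)$, so that $U$ is uniform and independent of $Z$. Define $\Gamma_0(x)=G^{-1}(z,u_1,\dots,u_d)$. Then $\Gamma_0(X)$ has density $\nu$. Write
$$F(x)=f(\Gamma_0(x))=\tilde f(z,u_1,\dots,u_d).$$

*Step 2 (Moving one cell without changing the covariate law).* Choose a smooth function $\chi$ on $\mathbb R^p$ that equals $1$ on $\{|y|\le3/2\}$ and is supported in $\{|y|<2\}$. For $v\in[-1,1]^{p_u}$, consider the vector field with zero $z$-components and $u$-components
$$\frac1{p_u-1}\sum_k\partial_k\big[\chi(y)(v_iy_k-v_ky_i)\big],$$
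where $i$ and $k$ range over the $u$-coordinates. This is where $p_u\ge2$ is needed. By antisymmetry the field is divergence-free in $u$. It equals $(0,v)$ on $\{|y|\le3/2\}$.

Its time-one flow $\Theta_v$ therefore fixes $z$ and preserves volume in $u$. It translates $\{|y|\le1/2\}$ by $(0,v)$ and is the identity off the support of $\chi$. The flow is smooth in $(y,v)$ and $\Theta_0=\mathrm{id}$, so each $y$-derivative of $\Theta_v-\mathrm{id}$ is $O(|v|)$.

For a level-$j$ cube $Q$ and $|t|\le b$, define
$$\Theta_{Q,t}(x)=x_Q+r\,\Theta_{t/r}\big((x-x_Q)/r\big)$$
on the concentric cube $4Q$ of side $4r$, and extend it by the identity. This map preserves $P_X$ and translates $Q$ by $(0,t)$. Moreover,
$$\text{derivatives of }\Theta_{Q,t}-\mathrm{id}\text{ of order }k\text{ are }O(r^{\alpha-k}),\qquad0\le k\le\ell+1 .\tag{7}$$

*Step 3 (Choosing the displacements).* Put $v_Q=\int_QD_b\tilde f(z,u_1,\dots,u_d)\,dx$. Each embedding cube has $r^{d-p_u}$ trial cubes above it, all with the same $v_Q$. Thus
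$$\sum_Q\min\{1/n,v_Q\}=S_j(\tilde f).$$
Sort the cubes by their grid coordinates modulo $4$. One of the $4^p$ classes, say $\mathcal Q$, carries at least a fraction $4^{-p}$ of this sum. The cubes $4Q$, $Q\in\mathcal Q$, have disjoint interiors.

Since $v_Q$ is an average over translations, there is $t$ with $|t|\le b$ and $\|F\circ\Theta_{Q,t}-F\|_2^2\ge v_Q$. The function $s\mapsto\|F\circ\Theta_{Q,st}-F\|_2$ vanishes at $0$ and is continuous. Continuity is clear for continuous $F$, and follows in general by $L^2$ approximation because the maps preserve volume. We may therefore choose $t_Q$ with $|t_Q|\le b$ and
$$\Delta_Q:=\|F\circ\Theta_{Q,t_Q}-F\|_2^2=\min\{1/n,v_Q\}.$$
By (6), $\sum_{Q\in\mathcal Q}\Delta_Q\gtrsim S_j$.

For $\eta\in\{0,1\}^{\mathcal Q}$, let $\Theta_\eta$ apply $\Theta_{Q,t_Q}$ on each $4Q$ with $\eta_Q=1$, and be the identity elsewhere. By (7), the order-$\ell$ derivatives of $\Theta_\eta-\mathrm{id}$ at points a distance $s$ apart differ by
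$$\lesssim\min\{r^{\alpha-\ell-1}s,\ r^{\alpha-\ell}\}\le s^{\alpha-\ell}.$$
Since $\alpha\ge1$, (7) also bounds the Lipschitz constant and the derivatives of orders $1,\dots,\ell$. So $\Gamma_\eta=\Gamma_0\circ\Theta_\eta$ is $(\alpha,L_0)$-Hölder, with $L_0=L_0(\alpha,p,B)$. Also $\Gamma_\eta(X)$ has density exactly $\nu$.

Put $\tau_\eta=f\circ\Gamma_\eta$, and let $Y$ be Bernoulli with mean $\{1+A\tau_\eta(X)\}/2\in[1/4,3/4]$. These trials all belong to $\mathcal P^=$ and have the same $P_X$.

*Step 4 (Assouad's argument).* Let $\eta$ and $\eta'$ differ only at $Q$. Then $\Gamma_\eta$ and $\Gamma_{\eta'}$ agree off $4Q$ and differ by $O(b)$ on it. By (5), the laws of the two samples satisfy
$$\mathrm{KL}(P_\eta,P_{\eta'})\lesssim n\Delta_Q+nr^pb^2/\sigma^2\lesssim1 .$$
The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6) shows that they overlap by a constant. Since $b\le\sigma$, so do the two conditional laws of a new unit's proxy at each $x$.

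Every number $y$ satisfies $(y-\tau_\eta)^2+(y-\tau_{\eta'})^2\ge(\tau_\eta-\tau_{\eta'})^2/2$. Hence, for any estimator, the risks incurred on $4Q$ under $\eta$ and $\eta'$ sum to $\gtrsim\Delta_Q$. Averaging over $\eta$ and summing over $Q$ gives
$$\mathcal R^=_{n,\sigma}\gtrsim\sum_{Q\in\mathcal Q}\Delta_Q\gtrsim S_j .\qquad\blacksquare$$

**Remark (Transporting both arms).** Suppose that $\mu_a^o\in[1/4,3/4]$ and that $(\mu_1^o+\mu_{-1}^o)/2$ is $(B/\sigma)$-Lipschitz in $h$. We may then give $Y$ the mean $\mu_A^o(\Gamma_\eta(X))$. This adds $O(nr^pb^2/\sigma^2)=O(1)$ to the divergence. The lower bound therefore persists when both arm means are known to transport.

### A.4 The Upper Bound in Theorem 3

Let $j_0=j_\sigma-1-\lceil p^{-1}\log_2(C_0\log n)\rceil$, for a large constant $C_0$. By Lemma 9(b),
$$\sum_{\max(j_0,0)\le j\le j_\sigma}S_j\lesssim(\log n)^{2\alpha/p}\Lambda_\sigma .\tag{8}$$
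If $j_0$ is below any fixed constant, the same bound holds for the sum from $j=0$, and Theorem 1 finishes the proof. So assume that $j_0$ exceeds a large constant, and write $r=r_{j_0}$, $b=b_{j_0}$. At level $j=j_\sigma-1$ we have $nr_j^p>1$ and $nr_j^pb_j^2>\sigma^2$. Therefore
$$nr^p\ge C_0\log n,\qquad nr^pb^2\ge C_0\sigma^2\log n .\tag{9}$$
Split the trial into halves.

*Step 1 (Labels from proxies).* For each level-$j_0$ cube $Q$, let $\mathcal L_Q$ be the set of labels with $|c_0|\le2$ and $|c_k|\le(L+1)r$ for $k\ne0$. It has $n^{O(1)}$ elements. It contains a label $q^*$ within $K_0b$ of a lift of $\phi$. Using the first half, choose $\hat q_Q\in\mathcal L_Q$ by least squares of $W_i$ on $\gamma(Z_i,q(X_i))$, over the units with $X_i\in Q$.

Let $e(q)$ be the largest torus distance between $q$ and $\phi$ on $Q$. We claim that, if $e(q)\ge6K_0b$, this distance is at least $e(q)/4$ on a fixed fraction of $Q$. Since $j_0$ is large, $q-\phi$ varies by at most $1/8$ on $Q$. This proves the claim when $e(q)\ge1/4$. Otherwise, subtract an integer vector from $q$ so that the torus distance is the ordinary distance to the lift. The polynomial $q-q^*$ then has supremum at least $e(q)-K_0b$. By Markov's inequality for polynomials, it is at least half its supremum on a fixed fraction of $Q$. There the distance to $\phi$ is at least $\{e(q)-K_0b\}/2-K_0b\ge e(q)/4$, as claimed.

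Put $a_i(q)=\gamma(Z_i,q(X_i))-\gamma(Z_i,\phi(X_i))$ and $\mathcal V(q)=\sum_{X_i\in Q}\langle a_i(q),a_i(q)\rangle$. By (9), Chernoff bounds, Gaussian tail bounds and a union bound, the following hold with probability $1-O(1/n)$ for all $Q$ and $q\in\mathcal L_Q$:

- $Q$ contains $\lesssim nr^p$ sample points, so $\mathcal V(q^*)\lesssim nr^pb^2$.
- If $e(q)\ge6K_0b$, then $\mathcal V(q)\gtrsim nr^pe(q)^2$.
- $\big|\sum_{X_i\in Q}\langle\xi_i,a_i(q)\rangle\big|\lesssim\sqrt{\mathcal V(q)\log n}$.

The least-squares property gives
$$\mathcal V(\hat q_Q)\le\mathcal V(q^*)+2\sigma\sum_{X_i\in Q}\langle\xi_i,a_i(\hat q_Q)-a_i(q^*)\rangle .$$
Hence $\mathcal V(\hat q_Q)\lesssim\mathcal V(q^*)+\sigma^2\log n\lesssim nr^pb^2$. It follows that $e(\hat q_Q)\lesssim b$ for all $Q$. After enlarging $K_0$ for the next step, each $\hat q_Q$ is within $K_0b$ of a lift of $\phi$ on $Q$.

*Step 2 (Refinement from outcomes).* Condition on the first half. Consider all forests with root labels $\hat q_Q$ whose other labels obey the second rule of Stage 2, and take $\hat f=f$. Writing $\mathcal T_Q$ for the tree at root $Q$, give a forest the length
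$$1+\sum_{\text{split roots }Q}\{j_0p\log2+|\mathcal T_Q|\log(4M)\}.$$
Then $\sum e^{-\operatorname{len}}\le e^{-1}(1+2^{-j_0p})^{2^{j_0p}}\le1$. Select a forest by Lemma 8 on the second half.

On the event of Step 1, the forest of Lemma 10 can be labelled as a candidate. The complementary event costs $O(1/n)$. The risk is therefore
$$\lesssim S_{j_0}\log n+\sum_{j=j_0}^JS_j+\frac1n .$$
Apply (8) and $J\lesssim\log n$. ∎

### A.5 Proof of Theorem 4

An estimator may ignore the proxy, so it suffices to treat $\sigma<\infty$. In this proof constants may depend on $f,f_0,\nu,\sigma$, and $n$ is large. Put $r=r_{j_\sigma}$ and $\Sigma=\sum_{j=j_\sigma}^JS_j$. Then $nr^{p+2}\asymp1$.

*Step 1 (Risk of CART).* Take the forest of Lemma 10 with $j_0=j_\sigma$ and $\hat f=f$. Adding the ancestors of its roots gives a tree with $\lesssim r^{-p}+n\Sigma$ nodes.

Since $\alpha=1$, labels are constants. On each leaf, $\tau_{\mathcal T}-f_0$ is therefore an average of the functions $f(\cdot,h)-f_0$. It is Lipschitz in $z$, and so lies within $O(r+1/n)$ of a permitted CART value. There are at most $(4n+2)^k$ CART candidates with $k$ nodes, so the lengths $|\mathcal T|\log(8n+4)$ satisfy the condition of Lemma 8. Using $r^{-p}/n\asymp r^2$, we obtain
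$$\sup_{\mathcal P}\mathbb E\|\hat\tau_{\rm CART}-\tau\|^2\lesssim(r^2+\Sigma)\log n .\tag{10}$$

*Step 2 (Any dependence on $h$ forces $\Sigma\gtrsim r^2$).* The function $F$ of Section A.3 is not a function of $z$ alone. So it has a nonzero Fourier coefficient with a nonzero $u$-frequency. Thus there are a character $e(x)$ of $\mathbb T^p$ and a derivative $\partial$ in one $u$-coordinate such that $\int F\,\partial e\ne0$.

Let $\theta$ range over the tensor-product hat functions on the level-$j$ grid. They form a partition of unity, and each is supported on $2^p$ level-$j$ cubes. Put
$$v(\theta)=\int_{\operatorname{supp}\theta}D_{2r_j}\tilde f(z,u_1,\dots,u_d)\,dx .$$
Lemma 9(a), applied to the coordinate projection, and (6) give
$$\sum_{\theta\text{ of level }j}\min\{1/n,v(\theta)\}\lesssim S_j .\tag{11}$$
The function $\partial(\theta e)$ is $O(1/r_j)$ and integrates to zero in $u$ for each $z$. We may therefore subtract from $F$ its average over the $u$-section of $\operatorname{supp}\theta$. By Jensen's inequality, the squared difference integrates to $\lesssim v(\theta)$. Cauchy–Schwarz then yields
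$$\Big|\int F\,\partial(\theta e)\Big|\lesssim r_j^{p/2-1}v(\theta)^{1/2}.\tag{12}$$

Each hat is a nonnegative combination of at most $3^p$ hats of the next level. The coefficients of any one finer hat sum to $1$ over the coarser hats. Start with the partition of unity at level $j_\sigma$. Level by level up to $J-1$, replace each hat that is present and has $v(\theta)>1/n$ by its refinement.

The result is an identity $1=\sum c_\theta\theta$ with $0\le c_\theta\le1$. Every hat in it has $v(\theta)\lesssim1/n$; at level $J$ this holds because $nr_J^p\le1$. By (11), it contains $\lesssim nS_{j-1}$ hats of each level $j>j_\sigma$, and its level-$j_\sigma$ hats satisfy $\sum v(\theta)\lesssim S_{j_\sigma}$.

Now sum (12), using Cauchy–Schwarz over the at most $r^{-p}$ hats of level $j_\sigma$:
$$0<\Big|\int F\,\partial e\Big|\lesssim\frac{S_{j_\sigma}^{1/2}}r+\sum_{j=j_\sigma+1}^Jn^{1/2}r_j^{p/2-1}S_{j-1}\lesssim\Big(\frac\Sigma{r^2}\Big)^{1/2}+\frac\Sigma{r^2}.$$
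The last step uses $p\ge2$ and $n^{1/2}r^{p/2-1}\asymp r^{-2}$. The integral on the left does not depend on $n$, so $\Sigma\gtrsim r^2$.

*Step 3 (Assembly).* By (10), Step 2 and Theorem 3, the risk of CART is
$$\lesssim\Sigma\log n\lesssim\Lambda_\sigma(\log n)^2\lesssim\mathcal R^=_{n,\sigma}(\log n)^2.\qquad\blacksquare$$

### A.6 Remaining Proofs

*Proof of Proposition 5.* (a) We have $D_bf\lesssim b^2$ for every $\varepsilon$, so $S_j\lesssim\min\{r_j^{-p}/n,r_j^{2\alpha}\}$. Sum over $j$ and apply Theorem 1.

(b) None of the three listed objects depends on $\varepsilon$. Take $X$ uniform, $\phi(x)=(u_1,\dots,u_d)$, and Bernoulli outcomes with mean $\{1+A\tau(X)\}/2$. Draw $\varepsilon$ as independent fair signs on $N$ equal cells of $\mathbb T^{p_z}$. At least $N-n$ cells contain no trial unit. On those cells the sign is independent of the data, so the expected squared error at $x$ is at least $\frac14\sin^2(2\pi u_1)$. The Bayes risk is thus at least $(1-n/N)/8$. Let $N\to\infty$. ∎

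*Proof of Proposition 6.* Condition on the OS and the first half of the trial. Apply Lemma 8 to the two fitted functions, each with length $\log2$, and take expectations. ∎

*Proof of Corollary 7.* Put $\omega(b)=a^2b^2$ in the first row and $\omega(b)=b^{2\beta}$ in the third. For $b\le1$, Hölder continuity gives $D_bf\lesssim\omega(b)$ everywhere, and Parseval's identity gives $\int D_bf\gtrsim\omega(b)$. So a fixed fraction of the cubes have $\int_ED_{b_j}f\asymp r_j^{p_z+d}\omega(b_j)$, and none has larger order. Hence $S_j\asymp\min\{r_j^{-p}/n,\omega(b_j)\}$.

In the second row, only the $\asymp r_j^{1-p_z-d}$ cubes adjacent to a jump contribute. Each has $\int_ED_{b_j}f\asymp r_j^{p_z+d-1}b_j$. This gives the stated profile.

Each profile peaks at a level in $[0,J]$ and decays geometrically on both sides. Thus $\sum_jS_j\asymp\max_jS_j$, and Theorem 1 applies. ∎

*Proof of (2).* The quantity $s_E(f)=(\int_ED_{b_j}f)^{1/2}$ is a seminorm in $f$. The number $S_j(f)^{1/2}$ is the Euclidean norm of the vector $(s_E(f))_E$ after its entries are truncated at $(r_j^{d-p_u}/n)^{1/2}$. Truncation is $1$-Lipschitz, so the left side of (2) is at most $\{\int D_{b_j}(\hat f-f)\}^{1/2}\le2\|\hat f-f\|_2$. ∎
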